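\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{A Sharper Maximal Bernstein-type Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kevei and Mason (2013) showed that, under a growth condition, a Bernstein-type bound for all block sums of a sequence passes to the maximum of the partial sums with an arbitrarily small loss in the exponent. We replace their condition by a weaker one, which is also necessary under two monotonicity assumptions. We then give a bound with the original constant in the exponent and an explicit correction factor. For a regular class of bounds, which contains the classical Bernstein bound, we determine the largest possible tail of the maximum up to a constant factor, for all sample sizes and levels.

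\textit{AMS Subject Classification:} MSC 60E15; MSC 60F10; MSC 60F15.
\end{abstract}

\section{Introduction}

Consider random variables $X_1,X_2,\ldots$ with arbitrary dependence. For $1\le k\le l$ write $S(k,l)=X_k+\cdots+X_l$ and $M(k,l)=\max_{k\le j\le l}|S(k,j)|$. Throughout, $A$ and $a$ are positive constants, and $g_1\le g_2\le\cdots$ are non-negative non-decreasing functions on $(0,\infty)$. We study sequences such that for all $m\ge0$, $n\ge1$ and $t>0$,
\begin{equation}\label{B}
P\{|S(m+1,m+n)|>t\}\le Ae^{-\varphi_n(t)},\qquad
\varphi_n(t)=\frac{at^2}{n+g_n(t)}.
\end{equation}
The best maximal inequality that can be deduced from (\ref{B}) is given by
\[
W_n(t)=\sup P\{M(m+1,m+n)>t\},
\]
where the supremum is over all $m\ge0$ and all sequences satisfying (\ref{B}). In this notation the main result of Kevei and Mason \cite{KM2} reads as follows.

\begin{thm}\label{TKM}
Suppose that for all $0<\rho<1$, with $\inf\emptyset=\infty$,
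\begin{equation}\label{old}
\lim_{n\to\infty}\inf\left\{\frac{t^2}{g_n(t)\log t}:g_n(t)>\rho n\right\}=\infty.
\end{equation}
Then to each $0<c<a$ there corresponds a $C>0$ with
\begin{equation}\label{max}
W_n(t)\le C\exp\left\{-\frac{ct^2}{n+g_n(t)}\right\},\qquad n\ge1,\ t>0.
\end{equation}
\end{thm}

The case $g_n=0$ is due to M\'oricz \cite{Mo}; see also M\'oricz, Serfling and Stout \cite{MSS}. The case $g_n(t)=bt^\gamma$, $0<\gamma<2$, was treated in \cite{KM1}. Chaining bounds such as those of Dirksen \cite{Di} allow general index sets, but lose a constant factor in the exponent. Two examples show what Theorem \ref{TKM} leaves open.\medskip

\noindent\textbf{Example 1.} Let $Z_1,Z_2,\ldots$ be jointly Gaussian standard normal variables with $|EZ_iZ_j|\le(1+|i-j|)^{\kappa-1}$, where $1/2<\kappa<1$, and put $X_i=Z_i^2-1$. The Laplace transform estimate for Gaussian quadratic forms (see the proof of Lemma 1 in \cite{LM}) bounds the probability in (\ref{B}) by $2\exp\{-t^2/(4\|R\|_{HS}^2+4\|R\|t)\}$, where $R$ is the covariance matrix of $Z_{m+1},\ldots,Z_{m+n}$. Since $\|R\|_{HS}^2\le2n^{2\kappa}/(2\kappa-1)$ and $\|R\|\le2n^\kappa/\kappa$, inequality (\ref{B}) holds with $A=2$, $a=(2\kappa-1)/8$ and
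\[
n+g_n(t)=n^{2\kappa}+n^\kappa t.
\]
Condition (\ref{old}) fails, as the choice $t=2$ shows. For which $\{g_n\}$ does (\ref{max}) hold?\smallskip

\noindent\textbf{Example 2.} Centered independent variables satisfying Bernstein's moment condition obey (\ref{B}) with $g_n(t)=bt$, and by Doob's inequality the same bound holds for the maximum. Without independence, (\ref{max}) gives away the exponentially large factor $\exp\{(1-c/a)\varphi_n(t)\}$. Can one take $c=a$, and if not, what is the true loss?\medskip

In this note we address both questions. Our condition on $\{g_n\}$ is that for every $0<\varepsilon<1$ there is an $x_0$ such that
\begin{equation}\label{new}
g_k(t)\le\varepsilon\,(n+g_n(t))\quad\text{whenever}\quad
\varphi_n(t)\ge x_0\ \text{ and }\ 1\le k\le ne^{-\varepsilon\varphi_n(t)}.
\end{equation}
For the converse and the two-sided estimates we also assume that for some $0\le\gamma<2$,
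\begin{equation}\label{regt}
g_n(t)/t^\gamma\ \text{ is non-increasing in $t$ for every $n$.}
\end{equation}

\begin{thm}\label{T1}
{\rm(i)} Condition (\ref{old}) implies (\ref{new}), and (\ref{new}) implies that for each $0<c<a$ inequality (\ref{max}) holds with some $C$.

{\rm(ii)} Assume (\ref{regt}), and assume that $\varphi_n(nt)$ is non-decreasing in $n$ for every $t>0$. Then (\ref{new}) is also necessary for (\ref{max}) to hold for each $0<c<a$.
\end{thm}

The second assumption in (ii) says that the bound (\ref{B}) for the sample mean does not get worse as the sample grows. In Example 1 we have $g_k(t)\le(k/n)^\kappa(n+g_n(t))$ for $k\le n$, so (\ref{new}) holds. Thus (\ref{new}) is strictly weaker than (\ref{old}).

The remaining results keep the constant $a$. Whenever $n$ and $t$ are given, we abbreviate
\[
V=n+g_n(t),\qquad x=\varphi_n(t)=at^2/V.
\]

\begin{thm}\label{T2}
Assume (\ref{new}). There is a $C>0$ such that for all $n$ and $t$ with $x\ge1$, and every $s\ge t/x$ with $as^2\ge8xg_n(s)$,
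\begin{equation}\label{endpoint}
W_n(t)\le Cx\,e^{2xs/t}\,e^{-x}.
\end{equation}
In particular, $W_n(t)\le Ce^2xe^{-x}$ if $x\ge1$ and $8x^2g_n(t/x)\le V$.
\end{thm}

For sub-Gaussian processes, entropy methods are known to give upper bounds with the exact exponent and a polynomial factor; see Buldygin and Kozachenko \cite{BK}. Our next theorem identifies the correct factor under (\ref{B}), inside and outside the Gaussian range. Under (\ref{regt}) each $\varphi_n$ is an increasing bijection of $(0,\infty)$; see (\ref{scale}) below. Denote its inverse by $q_n$, and set $q_0=0$. We write $\asymp$ when the ratio of the two sides lies between positive constants that do not depend on $n$ and $t$.

\begin{thm}\label{T3}
Assume (\ref{regt}), and assume that for some $0\le\alpha<(2-\gamma)^2/(4-\gamma)$,
\begin{equation}\label{regn}
g_n(t)/n^\alpha\ \text{ is non-increasing in $n$ for every $t$.}
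\end{equation}
Then for all $n\ge1$ and $t>0$,
\begin{equation}\label{exact}
W_n(t)\asymp e^{-x}+\frac1h\sum_{j=1}^ne^{-\varphi_j(t)},
\qquad\text{where}\quad h=\max_{1\le k\le n}k\,e^{-2xq_{k-1}(x)/t}.
\end{equation}
\end{thm}

So the union bound may be divided by $h$, and by no more. In the language of Aldous \cite{Al}, $h$ plays the role of the size of a clump of exceedances. The theorem applies, for instance, to $g_n(t)=d+bt(\log(n+n_0))^p$ with $b,d,p\ge0$ and $n_0$ large. For the class considered in \cite{KM1} it becomes explicit.

\begin{cor}\label{C1}
Let $g_n(t)=bt^\gamma$ with $b\ge0$ and $0\le\gamma<2$, and put $z=2x(bt^\gamma/V)^{1/(2-\gamma)}$. Then for all $n\ge1$ and $t>0$,
\begin{equation}\label{explicit}
W_n(t)\asymp\min\left\{n,\ 1+\frac Vx,\ \frac{(1+x)e^z}{1+z}\right\}
\exp\left\{-\frac{at^2}{n+bt^\gamma}\right\}.
\end{equation}
\end{cor}

\begin{cor}\label{C2}
For every $\{g_n\}$ satisfying (\ref{old}), inequality (\ref{max}) is false with $c=a$, and the factor $Cx$ in (\ref{endpoint}) cannot be replaced by a function of $x$ that is $o(x)$ as $x\to\infty$.
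\end{cor}

As in \cite{Mo,MSS,KM2}, the basic upper bound is proved by induction on $n$. We use a standard chaining step, with a number of blocks that depends on the level $t$. The lower bounds come from a linear path carrying a narrow peak at a random place. Random translation of a peak is a classical source of counterexamples in the study of sample continuity; see Hahn and Klass \cite{HK}.

\section{Proofs of Theorems \ref{T1} and \ref{T2}}

Condition (\ref{new}) fails exactly when there are an $\varepsilon\in(0,1)$ and a sequence of triples $(k,n,t)$ along which
\begin{equation}\label{bad}
x\to\infty,\qquad1\le k\le ne^{-\varepsilon x},\qquad g_k(t)>\varepsilon V.
\end{equation}
Along such a sequence $\log n\ge\varepsilon x\to\infty$, $g_n(t)>\varepsilon n$, and eventually $t^2=xV/a\ge n$. Hence
\[
\frac{t^2}{g_n(t)\log t}\le\frac{2x}{a\varepsilon\log n}\le\frac2{a\varepsilon^2},
\]
and (\ref{old}) fails. This proves that (\ref{old}) implies (\ref{new}).

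Replacing $X_i$ by $\sqrt aX_i$ and $g_n(t)$ by $g_n(t/\sqrt a)$, we assume $a=1$ until the end of the proof of Corollary \ref{C1}. Thus $t^2=xV$. We set $W_0=0$. Unless it is specified, $C$ denotes a constant that does not depend on $n$ and $t$ and may change from line to line.

\begin{lem}\label{L1}
For $1\le k\le n$ and $0\le s\le t/2$,
\[
W_n(t)\le A\min\left\{\Big\lceil\frac nk\Big\rceil,\,1+\frac{4V}{kx}\right\}e^{-x+2xs/t}
+\Big\lceil\frac nk\Big\rceil W_{k-1}(s).
\]
\end{lem}

\begin{proof}
We may take $m=0$. Consider the grid formed by $0$ and the $\lceil n/k\rceil$ positive numbers among $n,n-k,n-2k,\ldots$. Every index in $[1,n]$ lies at most $k-1$ steps to the right of a grid point. So if $M(1,n)>t$, then either $|S(1,l)|>t-s$ at a positive grid point $l$, or $k\ge2$ and $M(l+1,l+k-1)>s$ at one of the $\lceil n/k\rceil$ grid points $l<n$. The second alternative gives the last term. For $0\le i<n$,
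\begin{equation}\label{decay}
\varphi_{n-i}(t-s)\ge\frac{(t-s)^2}{V-i}
\ge x\Big(1-\frac st\Big)^2\Big(1+\frac iV\Big)
\ge x-\frac{2xs}t+\frac{xi}{4V}.
\end{equation}
Apply (\ref{B}) and sum over $i=0,k,2k,\ldots$. Bounding the sum either by the number of terms or by a geometric series, with $(1-e^{-u})^{-1}\le1+1/u$, gives the first term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(i)]
Fix $0<\delta\le1/8$ with $1-3\delta\ge c$. Take $x_0$ from (\ref{new}) with $\varepsilon=\delta^2/4$, and enlarge it so that $x_0\ge3$ and $e^{-\delta x_0}\le\varepsilon$. We show by induction on $n$ that
\[
W_n(t)\le Ce^{-(1-3\delta)\varphi_n(t)}\quad\text{for all }t>0,
\qquad C=\max\{4A,e^{x_0}\}.
\]
This is trivial if $x<x_0$. Otherwise put $k=\lfloor ne^{-\delta x}\rfloor+1\le n$ and $s=\delta t$. If $k\ge2$, then (\ref{new}) gives $k-1+g_{k-1}(s)\le2\varepsilon V$, so that $\varphi_{k-1}(s)\ge2x$. By the induction hypothesis $W_{k-1}(s)\le Ce^{-2(1-3\delta)x}$. The last bound is trivially true if $k=1$, which covers $n=1$. Lemma \ref{L1} and $\lceil n/k\rceil\le2e^{\delta x}$ yield
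\[
W_n(t)\le\left(2A+2Ce^{-(1-4\delta)x}\right)e^{-(1-3\delta)x}.
\]
The bracket is at most $C/2+2Ce^{-3/2}\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
If $s>t/2$, the assertion is trivial for $C\ge1$. Otherwise take $k=\min\{n,\lceil V/(8x^2)\rceil\}$. Since $s^2\ge V/x$, we have $k-1\le s^2/(8x)$. If $k\ge2$, then also $g_{k-1}(s)\le s^2/(8x)$, whence $\varphi_{k-1}(s)\ge4x$. Inequality (\ref{max}) with $c=1/2$ gives
\[
\lceil n/k\rceil W_{k-1}(s)\le9x^2\cdot Ce^{-2x}\le Ce^{-x}.
\]
The minimum in Lemma \ref{L1} equals $1$ if $k=n$, and is at most $1+32x$ otherwise. This proves (\ref{endpoint}). For the last assertion take $s=t/x$.
\end{proof}

We record two facts for the lower bounds. First, if a sequence satisfies (\ref{B}) with a constant $K$ in place of $A$, we may multiply it by the indicator of an independent event of probability $\min\{1,A/K\}$. The result satisfies (\ref{B}), so for the original sequence
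\begin{equation}\label{thin}
W_n(t)\ge\min\{1,A/K\}\,P\{M(1,n)>t\}.
\end{equation}
Second, assume (\ref{regt}) and put $\beta=\max\{1,1/(2-\gamma)\}$. For $\lambda\ge1$ we have $g_l(u)\le g_l(\lambda u)\le\lambda^\gamma g_l(u)$, and therefore
\begin{equation}\label{scale}
\lambda^{2-\gamma}\varphi_l(u)\le\varphi_l(\lambda u)\le\lambda^2\varphi_l(u),
\qquad q_l(\lambda y)\le\lambda^\beta q_l(y).
\end{equation}
Moreover $q_l(y)$ is non-decreasing in $l$, $q_l(y)\ge\sqrt{ly}$, and $q_n(x)=t$.

\begin{proof}[Proof of Theorem \ref{T1}(ii)]
The monotonicity of $\varphi_n(nt)$ means that $q_l(y)/l$ is non-increasing in $l$. Hence
\begin{equation}\label{ramp}
q_r(y)\min\{l/r,1\}\le q_l(y),\qquad l,r\ge1.
\end{equation}
Suppose that (\ref{new}) fails, and take a triple from (\ref{bad}) with $x$ large. Then $\varphi_k(t)\le x/\varepsilon$, so $q_k(x)\ge\varepsilon^\beta t$ by (\ref{scale}). With $\eta=\varepsilon^{1+\beta}/9$ we get $3\eta t\le\varepsilon q_k(x)/3$.

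Let $E$ be an event of probability $e^{-x}$. Let $U$ be independent of $E$ and uniform on the integers in $[(1-\eta)n,n]$, of which there are at least $\eta n$. Define $X_j=T_j-T_{j-1}$, where
\[
T_j=1_E\left(t\min\{j/n,1\}+3\eta t\,\big(1-|j-U|/k\big)_+\right),\qquad j\ge0.
\]
For large $x$ we have $k\le(1-\eta)n$, so $T_0=0$.

Fix $i<j$ and put $l=j-i$. By (\ref{ramp}), the first summand contributes at most $q_l(x)$ to $|T_j-T_i|$, and the second at most $\varepsilon q_l(x)/3$. The second contributes nothing unless $U$ is at distance less than $k$ from $i$ or $j$, which has probability at most $4k/(\eta n)\le(4/\eta)e^{-\varepsilon x}$. Therefore
\[
P\{|T_j-T_i|>u\}\le
\begin{cases}
e^{-x},&0<u<q_l(x),\\
(4/\eta)e^{-(1+\varepsilon)x},&q_l(x)\le u<(1+\varepsilon/3)q_l(x),\\
0,&u\ge(1+\varepsilon/3)q_l(x).
\end{cases}
\]
In the first range $\varphi_l(u)\le x$, and in the second $\varphi_l(u)\le(1+\varepsilon/3)^2x\le(1+\varepsilon)x$. So (\ref{B}) holds with $4/\eta$ in place of $A$.

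On $E$ we have $T_U\ge(1+2\eta)t$. By (\ref{thin}) and (\ref{scale}),
\[
W_n((1+\eta)t)\ge\min\{1,A\eta/4\}e^{-x},\qquad
\varphi_n((1+\eta)t)\ge(1+\eta)^{2-\gamma}x.
\]
As $x\to\infty$, this rules out (\ref{max}) for $(1+\eta)^{\gamma-2}<c<1$.
\end{proof}

\section{Proof of Theorem \ref{T3}}

The assumptions of the theorem are in force in this section. They imply $\alpha+\gamma/2<1$. If $x\ge1$, then $t=\sqrt{xV}\ge1$ and $g_n(t)\le g_1(1)n^\alpha t^\gamma$, so that
\begin{equation}\label{small1}
g_n(t)/V\le g_1(1)\,n^{\alpha-1+\gamma/2}x^{\gamma/2}.
\end{equation}
This is incompatible with (\ref{bad}). Hence (\ref{new}) holds and Theorem \ref{T2} is available.

For $1\le l\le j$ we also have $g_j(u\sqrt{j/l})\le(j/l)g_l(u)$, and so
\begin{equation}\label{root}
\varphi_j\big(u\sqrt{j/l}\big)\ge\varphi_l(u),\qquad q_j(y)\le\sqrt{j/l}\;q_l(y).
\end{equation}
In particular $q_l(y)/l$ is non-increasing in $l$. Thus (\ref{ramp}) holds, and $q_l(y)$ is subadditive in $l$.

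The following lemma tells us which peaks may be added to a linear path.

\begin{lem}\label{L2}
Let $1\le r\le n$, $y>0$, $K\ge1$ and $B=q_r(y)$. Let $E$ be an event with $P(E)\le e^{-y}$, and let $F_0,F_1,\ldots$ be non-negative random variables vanishing outside $E$, with $F_j=0$ for $j<r$. Assume that
\begin{itemize}
\item[\rm(a)] $|F_j-F_i|\le q_{j-i}(y)$ for $i<j$;
\item[\rm(b)] $2F_j\le q_{j-r+1}(y)$ for $j\ge r$;
\item[\rm(c)] $P\{B+F_j>u\}\le Ke^{-\varphi_j(u)}$ for $j\ge r$ and $u\ge B$;
\item[\rm(d)] $B+F_j\le t$ for all $j$, and on $E$ equality holds for some $j\in[r,n]$.
\end{itemize}
Then $W_n(t)\ge\min\{1,A/(2K)\}P(E)$.
\end{lem}

\begin{proof}
Put $T_j=1_EB\min\{j/r,1\}+F_j$, so that $T_0=0$. We claim that for $i<j$ and $l=j-i$,
\begin{equation}\label{claim}
P\{|T_j-T_i|>u\}\le Ke^{-\varphi_l(u)},\qquad u>0.
\end{equation}
For $u<q_l(y)$ this follows from $P(E)\le e^{-y}$. Let $u\ge q_l(y)$. If $j<r$ or $i\ge r$, the probability is zero, by (\ref{ramp}) or by (a) respectively.

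Now let $i<r\le j$. On $E$ we have $T_j-T_i=\theta B+F_j$, where $\theta=1-i/r\le l/j$. If $\theta B\le F_j$, then by (b) this increment is at most $2F_j\le q_l(y)\le u$. If $\theta B>F_j$, then
\[
\sqrt\theta\,(B+F_j)-(\theta B+F_j)=(1-\sqrt\theta)(\sqrt\theta B-F_j)\ge0.
\]
So the event in (\ref{claim}) implies $B+F_j>u\sqrt{j/l}$. By (\ref{root}), $u\sqrt{j/l}\ge q_j(y)\ge B$, and (\ref{claim}) follows from (c) and (\ref{root}).

Finally take $X_j=\lambda(T_j-T_{j-1})$ with $1<\lambda\le2$. Since $0\le T_j\le t$, the block sums are bounded by $2t$. For $u\le2t$ we have $\varphi_l(u)\le4t^2$, and so by (\ref{scale})
\[
\varphi_l(u/\lambda)\ge\varphi_l(u)-4t^2(1-\lambda^{-2}).
\]
For $\lambda$ close enough to $1$ the sequence therefore satisfies (\ref{B}) with $2K$ in place of $A$. On $E$ we have $M(1,n)=\lambda t>t$, and (\ref{thin}) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
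Write $Q=\sum_{j=1}^ne^{-\varphi_j(t)}$, so that $e^{-x}\le Q\le ne^{-x}$. Lemma \ref{L2} with $r=n$, $y=x$, $P(E)=e^{-x}$ and all $F_j=0$, together with the union bound, gives
\begin{equation}\label{trivial}
\min\{1,A/2\}e^{-x}\le W_n(t)\le\min\{1,AQ\}.
\end{equation}
The choices $k=1$ and $k=n$ show that $h\ge\max\{1,ne^{-2x}\}$. Hence (\ref{trivial}) proves (\ref{exact}) when $n$ or $x$ is bounded by a fixed constant. From now on both are assumed to be sufficiently large. Put $L=\beta2^{\beta+2}$.\medskip

\noindent\textbf{Case 1.} Suppose that $xq_1(x)\ge Lt\log n$. Then $h=1$, and by (\ref{trivial}) it remains to prove $W_n(t)\ge Q/C$.

As $q_1(x)\le t$, we have $x\ge L\log n$, so $y:=x-\log n\ge x/2$. Let $r$ be the smallest index with $\varphi_r(t)\le x+\log n$. Put $B=q_r(y)\le t$ and $H=t-B$. Since $t\le q_r(x+\log n)$, (\ref{scale}) gives
\[
\frac Bt\ge\left(\frac{x-\log n}{x+\log n}\right)^\beta\ge1-\frac{2\beta\log n}x.
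\]
Thus $H\le2\beta q_1(x)/L\le q_1(y)/2$.

Since $Q\le e^{-y}\le1$, there are disjoint events $E_r,\ldots,E_n$ with $P(E_j)=e^{-\varphi_j(t)}$. Let $E$ be their union. Put $F_j=H1_{E_j}$ for $r\le j\le n$, and $F_j=0$ otherwise. Conditions (a) and (b) of Lemma \ref{L2} follow from $2H\le q_1(y)$, while (c) with $K=1$ and (d) hold by construction. The terms of $Q$ with $j<r$ add up to at most $e^{-x}=P(E_n)$. So $P(E)\ge Q/2$, and the lemma gives the required bound.\medskip

\noindent\textbf{Case 2.} Suppose that $xq_1(x)<Lt\log n$. We first show that $g_n(t)$ is much smaller than $n$. With $v=q_1(x)\le t$ we have $g_1(v)\le v^2/x$, and hence $g_n(t)\le n^\alpha(t/v)^\gamma v^2/x$. It follows that
\begin{equation}\label{small2}
g_n(t)/V\le n^\alpha(v/t)^{2-\gamma}\le n^\alpha\left(\frac{L\log n}x\right)^{2-\gamma}.
\end{equation}
Put $\tau=(2-\gamma)/(4-\gamma)$ and $2\eta=\tau(2-\gamma)-\alpha>0$. Use (\ref{small1}) if $x\le n^\tau$ and (\ref{small2}) otherwise. Since $1-\gamma/2-\tau\gamma/2=\tau(2-\gamma)$, both give $g_n(t)/V\le Cn^{-2\eta}(\log n)^2$. Also $q_1(x)\ge\sqrt x$, so the assumption of Case 2 implies $x\le L\sqrt V\log n$. For large $n$, therefore,
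\begin{equation}\label{gauss}
g_n(t)\le n^{1-\eta},\qquad V\le2n,\qquad
w:=\Big\lfloor\frac n{6x}\Big\rfloor\ge\frac n{12x}.
\end{equation}
Let $r=n-3w$, so that $n/r\le1+1/x$. As $g_j(u)/j$ is non-increasing in $j$,
\begin{equation}\label{window}
\varphi_j(u)\le\frac nr\,\varphi_n(u)\le\varphi_n(u)+1,\qquad j\ge r,\ 0<u\le t.
\end{equation}
This and (\ref{decay}) with $s=0$ show that $Q\asymp we^{-x}$. So we must prove
\begin{equation}\label{goal}
W_n(t)\asymp(1+w/h)e^{-x}.
\end{equation}

We shall use that
\begin{equation}\label{hlow}
w/h\asymp x\qquad\text{if }x\le(\log n)^3.
\end{equation}
Indeed, for $k\le n$ we have $q_{k-1}(x)\le t$, and so by (\ref{gauss})
\[
x(k-1)\le q_{k-1}(x)^2\le x(k-1+n^{1-\eta}).
\]
The left inequality gives $h\le1+\sup_{u>0}ue^{-x\sqrt{2u/n}}\le Cn/x^2$. For $k=\lceil n/x^2\rceil$ the right inequality gives $q_{k-1}(x)^2\le2n/x$, so that $h\ge e^{-2\sqrt2}n/x^2$. This proves (\ref{hlow}).\smallskip

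\noindent\emph{Upper bound in (\ref{goal}).} If $x\le(\log n)^3$, then $8x^2g_n(t/x)\le V$ by (\ref{gauss}), and the bound follows from Theorem \ref{T2} and (\ref{hlow}).

Let $x>(\log n)^3$. Choose $k$ attaining the maximum that defines $h$, and put $\zeta=2xq_{k-1}(x)/t=\log(k/h)\le\log n$. Then
\[
k-1\le\frac{q_{k-1}(x)^2}x=\frac{\zeta^2V}{4x^2}\le\frac n{2x}\le6w,
\]
so $1+4V/(kx)\le Cw/k$. Take $s=q_{k-1}(x+\log n)$. By (\ref{scale}), for large $n$,
\[
\frac{2xs}t\le\zeta\Big(1+\frac{\log n}x\Big)^\beta\le\zeta+1\le x.
\]
In particular $s\le t/2$. The union bound gives $W_{k-1}(s)\le Ake^{-x}/n$. Now Lemma \ref{L1} yields
\[
W_n(t)\le C\,\frac wk\,e^{\zeta}e^{-x}+2Ae^{-x}=\Big(C\,\frac wh+2A\Big)e^{-x}.
\]

\noindent\emph{Lower bound in (\ref{goal}).} By (\ref{trivial}) we may assume that $D:=\log(w/h)>0$. Always $D\le\log n$. Together with (\ref{hlow}), this shows that $D\le x^{1/3}$ for large $x$. Put
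\[
y=x-D\ge x/2,\qquad B=q_r(y)\le t,\qquad H=t-B.
\]
By (\ref{window}) we have $t\le q_r(x+1)$. So (\ref{scale}) gives $B/t\ge(y/(x+1))^\beta$, whence
\begin{equation}\label{height}
H/t\le\beta(D+1)/x.
\end{equation}
Thus $H\le Cx^{-1/6}\sqrt n$, whereas $q_w(y)\ge\sqrt{wy}\ge\sqrt{n/24}$. For large $x$ we conclude that $2H\le q_w(y)$.

Let $E$ have probability $e^{-y}=(w/h)e^{-x}$. Let $U$ be independent of $E$ and uniform on $\{n-w+1,\ldots,n\}$, and define
\[
F_j=1_E\big(H-q_{|j-U|}(y)\big)_+.
\]
We check the conditions of Lemma \ref{L2}. Condition (d) is clear, and (a) holds because $q_l(y)$ is non-decreasing and subadditive in $l$. If $F_j\ne0$, then $|j-U|<w$, so $j>r+w$ and $2F_j\le q_w(y)\le q_{j-r+1}(y)$. This gives (b), and also $F_j=0$ for $j<r$.

In (c) it suffices to consider $u=(1-\theta)t$ with $0<\theta\le H/t$. By (\ref{height}) and the two bounds on $D$,
\begin{equation}\label{errors}
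\theta D+x\theta^2+x\theta n^{-\eta}\le C.
\end{equation}
Let $k$ be the largest integer with $q_{k-1}(y)<\theta t$. Then $1\le k\le w$, and $B+F_j>u$ occurs only on $E\cap\{|j-U|<k\}$. Using in turn the definition of $h$, (\ref{scale}), and $(x/y)^\beta\le1+CD/x$ with (\ref{errors}), we obtain
\begin{align*}
P\{B+F_j>u\}\le\frac{2k}h\,e^{-x}
&\le2\exp\{-x+2xq_{k-1}(x)/t\}\\
&\le2\exp\{-x+2x\theta(x/y)^\beta\}\le Ce^{-x+2x\theta}.
\end{align*}
On the other hand, (\ref{regt}) gives $g_n(u)\ge(1-2\theta)g_n(t)$, so $n+g_n(u)\ge V(1-2\theta n^{-\eta})$ by (\ref{gauss}). For $j\ge r$, (\ref{window}) and (\ref{errors}) now give
\[
\varphi_j(u)\le1+x(1-\theta)^2(1+4\theta n^{-\eta})\le x-2x\theta+C.
\]
Hence (c) holds with a constant $K$ that does not depend on $n$ and $t$. Lemma \ref{L2} gives $W_n(t)\ge(w/h)e^{-x}/C$, which finishes the proof.
\end{proof}

\section{Proofs of the corollaries}

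\begin{proof}[Proof of Corollary \ref{C1}]
Theorem \ref{T3} applies with $\alpha=0$. Note that $0\le z\le2x$. For $x\le1$ both sides of (\ref{explicit}) are of order one, so let $x>1$.

Put $N=\min\{n,1+V/x\}$. We have $\varphi_{n-i}(t)=xV/(V-i)\le x+1$ for $0\le i\le\min\{n-1,V/(2x)\}$. With (\ref{decay}) this gives $Q\asymp Ne^{-x}$. It remains to show that
\begin{equation}\label{rest}
1+N/h\asymp\min\{N,(1+x)e^z/(1+z)\}.
\end{equation}
Let $\sigma=(bx)^{1/(2-\gamma)}$, so that $z=2x\sigma/t$. For $s>\sigma$ the function
\[
\psi(s)=\frac{s^2}x-bs^\gamma=\frac{s^2}x\Big(1-(\sigma/s)^{2-\gamma}\Big)
\]
is increasing and is comparable to $s(s-\sigma)/x$, with constants depending only on $\gamma$. For $l\ge1$ we have $q_l(x)>\sigma$ and $\psi(q_l(x))=l$.\smallskip

\noindent\textbf{Case 1.} Let $\sigma>t/2$. Then $z>x$ and $n\le t^2<4\sigma^2\le Ce^x$. Hence $h\le\max\{1,ne^{-z}\}\le C$ and $(1+x)e^z/(1+z)\ge e^x/2\ge n/C$. Both sides of (\ref{rest}) are of order $N$.\smallskip

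\noindent\textbf{Case 2.} Let $\sigma\le t/2$. Then $bt^\gamma/V=(\sigma/t)^{2-\gamma}\le2^{\gamma-2}<1$, so $V\asymp n$ and $N\asymp1+n/x$. For $s=\sigma+vt/(2x)$ we have, uniformly in $v>0$,
\[
\psi(s)e^{-2xs/t}\asymp\frac n{x^2}\,v(z+v)e^{-z-v}.
\]
It follows that
\[
h\asymp1+\frac n{x^2}(1+z)e^{-z}.
\]
For the upper bound, use $k\le2\psi(q_{k-1}(x))$ when $k\ge2$. For the lower bound, take $v=1$. Then $s\le t$, so $k=\lceil\psi(s)\rceil$ lies in $[1,n]$, and $q_{k-1}(x)\le s$. Consequently $1+N/h\asymp1+\min\{n/x,\,xe^z/(1+z)\}$, which gives (\ref{rest}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Here $a>0$ is arbitrary. Fix $\lambda\ge2$ and put $t_n=\sqrt{\lambda n/a}$. If $g_n(t_n)>\rho n$ along a subsequence, then $t_n^2/(g_n(t_n)\log t_n)\to0$ along it, contrary to (\ref{old}). So $g_n(t_n)=o(n)$. Hence $\varphi_n(t_n)\to\lambda$, and for large $n$ the choice $s=t_n/\varphi_n(t_n)$ is allowed in Theorem \ref{T2}.

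A sequence that satisfies (\ref{B}) with all $g_n$ replaced by $0$ also satisfies (\ref{B}). Corollary \ref{C1} with $b=0$ therefore gives
\[
\liminf_{n\to\infty}W_n(t_n)e^{\varphi_n(t_n)}\ge c_0\lambda,
\]
with $c_0>0$ independent of $\lambda$. Letting $\lambda\to\infty$ proves both assertions.
\end{proof}

\section{Applications}

\noindent\textbf{Application 1.} We return to Example 2, with $g_n(t)=bt$ and $b>0$. Here $z=2abt^3/(n+bt)^2$ and $1+V/x\asymp1+n^2/t^2$. By Corollary \ref{C1}, the worst-case cost $W_n(t)e^{\varphi_n(t)}$ of passing to the maximum is of order $1+t^2/n$ for $t\le n^{2/3}$, and is bounded for $t\ge n$. Its largest value satisfies
\[
\sup_{t>0}W_n(t)\exp\left\{\frac{at^2}{n+bt}\right\}\asymp\left(\frac n{\log n}\right)^{2/3},\qquad n\ge2.
\]
Indeed, if $8abt^3\ge n^2\log n$, the second entry of the minimum in (\ref{explicit}) is at most of this order. Otherwise $z\le\frac14\log n$, and the third entry is $O(n^{7/12}(\log n)^{2/3})$. If $abt^3=n^2\log n$, then $z\sim2\log n$, so for large $n$ the second entry is the smallest, and it has the stated order.\medskip

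\noindent\textbf{Application 2.} As explained in \cite{KM2}, the results of Adamczak \cite{Ad} for bounded functions of certain Markov chains, and of Merlev\`ede, Peligrad and Rio \cite{MPR} for bounded geometrically strongly mixing sequences, have the form (\ref{B}) with $g_n(t)=d+bt(\log n)^p$, where $p=1$ and $p=2$ respectively. These functions satisfy (\ref{old}). For every sequence obeying such a bound we get
\[
P\{M(1,n)>t\}\le C\Big(1+\frac{t^2}n\Big)\exp\left\{-\frac{at^2}{n+d+bt(\log n)^p}\right\}
\]
whenever $n\ge3$ and $t^3(\log n)^p\le n^2$. This is trivial for $x<1$. For $x\ge1$, note that $x^2\le a^2n$ and $xt(\log n)^p\le an$ in this range. So Theorem \ref{T2} applies with $s=Kt/x$, for any fixed $K\ge1$ with $K^2\ge8a^2d+8abK$.\medskip

\noindent\textbf{Application 3.} Assume (\ref{B}) and (\ref{new}), and suppose that $g_n(\sqrt n\log n)\le n/\log n$ for large $n$. This covers Application 2 and the class in Corollary \ref{C1}. For $\delta>0$ put $u_n=\log\log n+(3+\delta)\log\log\log n$. Then almost surely
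\[
aM(1,n)^2\le nu_n\qquad\text{for all large }n,
\]
which adds a second-order term to the bounded law of the iterated logarithm in \cite[Corollary 1]{KM1}. To see this, let $n_j=\lfloor e^{j/\log j}\rfloor$ and $t_j^2=n_ju_{n_j}/a$. Then $n_{j+1}/n_j=1+O(1/\log j)$ and
\[
\varphi_{n_{j+1}}(t_j)=\log j+(2+\delta)\log\log j+O(1).
\]
The last assertion of Theorem \ref{T2} gives $P\{M(1,n_{j+1})>t_j\}\le Cj^{-1}(\log j)^{-1-\delta}$ for large $j$, and the Borel--Cantelli lemma applies.\medskip

\noindent\textbf{Remark 1.} Inequality (\ref{max}) can fail for some $c<a$ even when $g_n$ does not depend on $t$. Let $N_j=4^{4^j}$ and $g_n=\sup_{j\ge1}N_j^{-1/2}\min\{n,N_j\}^2$. Since $g_n/n^2$ is non-increasing, Theorem \ref{T1}(ii) applies with $\gamma=0$. For $k=N_j$ and $n=N_j^{3/2}$ we have $g_k=g_n=n$. Choosing $t$ with $\varphi_n(t)=\log(n/k)$, we see that (\ref{new}) fails for $\varepsilon=1/3$.\smallskip

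\noindent\textbf{Remark 2.} The upper bounds use only (\ref{B}) and the triangle inequality, so they hold for sums in a separable Banach space. The sequences built for the lower bounds are real and bounded, and multiplying them by an independent random sign makes them centered.

\end{document}
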